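# Exact conditions for strong convergence of a viscosity scheme with vanishing weights and noisy evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a viscosity scheme in Hilbert space for a generalized mixed equilibrium problem, a system of two equilibrium problems and finitely many nonexpansive mappings combined in a $W$-mapping. The viscosity parameters tend to zero and have divergent sum, and the resolvent parameters stay away from the ends of their range. When the weights of the $W$-mapping tend to zero, the scheme converges strongly for all consistent data if and only if each partial product of the weights has a density relative to the viscosity parameters. We identify the limit, which need not be a common solution. For martingale evaluation errors with prescribed bounded conditional $p$th moments, $p>1$, we give conditions under which the limit is preserved in mean and almost surely. In dimension at least two these conditions are also necessary, if all data and all such errors are to be covered.

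## 1 Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\operatorname{Fix}(T)$ is the fixed point set of a mapping $T$. A mapping is nonexpansive if it is $1$-Lipschitz. A mapping $B$ is $\beta$-inverse strongly monotone, where $\beta>0$, if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ on its domain.

The generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write GMEP for its solution set. The cases $F=0$ and $\varphi=0$ were studied in [2] and [3], respectively.

The second problem asks for $(\bar x,\bar y)\in C\times C$ with
$$\begin{cases}G_1(\bar x,x)+\langle B_1\bar y,x-\bar x\rangle+\frac1{\mu_1}\langle\bar x-\bar y,x-\bar x\rangle\ge0,&\forall x\in C,\\ G_2(\bar y,y)+\langle B_2\bar x,y-\bar y\rangle+\frac1{\mu_2}\langle\bar y-\bar x,y-\bar y\rangle\ge0,&\forall y\in C.\end{cases}\tag{1.2}$$
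Let $\Omega$ be the set of first components of its solutions. For $G_1=G_2=0$ this is the system of Ceng, Wang and Yao [4].

Nonexpansive mappings $T_1,\dots,T_N$ and weights $\lambda_{n,i}\in(0,1]$ generate the $W$-mapping [5]
$$U_{n,0}=I,\qquad U_{n,i}=\lambda_{n,i}T_iU_{n,i-1}+(1-\lambda_{n,i})I,\qquad W_n=U_{n,N},$$
which is again nonexpansive. Put $\mathfrak F=\mathrm{GMEP}\cap\Omega\cap\bigcap_{i=1}^N\operatorname{Fix}(T_i)$.

We assume that each of $\Theta,G_1,G_2:C\times C\to\mathbb R$ has the following properties, written here for $\Theta$:

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\Theta(\cdot,y)$ is weakly upper semicontinuous;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

The function $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, and one of the following holds:

- (A1) for all $x\in H$ and $r>0$ there is $y_x\in C$ such that $\Theta(z,y_x)+\varphi(y_x)-\varphi(z)+\frac1r\langle y_x-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set;
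- (A2) $C$ is bounded.

The mappings $F:H\to H$ and $B_1,B_2:C\to H$ are inverse strongly monotone with constants $\zeta,\beta_1,\beta_2$, and $\mu_i\in(0,2\beta_i)$. The $T_i$ act on $H$, and $f:H\to H$ is a contraction with constant $\alpha\in(0,1)$. The operator $A$ is linear and self-adjoint, with $\|A\|\le1$ and $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $0<\gamma<\bar\gamma/\alpha$.

With the resolvents of Lemma 2.1, put
$$R_\delta=T^{(\Theta,\varphi)}_\delta(I-\delta F),\qquad\Gamma=T^{G_1}_{\mu_1}(I-\mu_1B_1)T^{G_2}_{\mu_2}(I-\mu_2B_2).$$
For $\alpha_n\in[0,1]$ and $\delta_n\in(0,2\zeta]$, Jeong [7] considered the following scheme of Marino–Xu type [6]:
$$z_n=R_{\delta_n}x_n,\qquad y_n=\Gamma z_n,\qquad x_{n+1}=\alpha_n\gamma f(W_nx_n)+(I-\alpha_nA)W_ny_n.\tag{1.3}$$
In [7], the mappings $F$, $f$ and $T_i$ are given on $C$, although the iterates may leave $C$. Defining them on $H$ loses nothing, by Kirszbraun's theorem applied to $I-2\zeta F$, $f$ and $T_i$.

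We always assume:

- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $0<\liminf_n\delta_n\le\limsup_n\delta_n<2\zeta$.

The phrase *for all data* means for all sets, mappings and initial points as above. The space $H$, the numbers $N,\zeta,\beta_i,\mu_i$ and the parameter sequences stay fixed. The data are *consistent* if $\mathfrak F\neq\emptyset$.

The main assertion of [7] is the following.

**Theorem 1.1** (as asserted in [7, Theorem 3.1]). *Suppose that $\mathfrak F\ne\emptyset$, that $\lambda_{n,i}\to0$ for all $i$, and that $\{\alpha_n\}$, $\{\delta_n\}$ and $\{\lambda_{n,i}\}$ have bounded variation. Then $\{x_n\}$ converges strongly to the point $x^*\in\mathfrak F$ such that*
$$\langle(A-\gamma f)x^*,x-x^*\rangle\ge0,\quad\forall x\in\mathfrak F.\tag{1.4}$$

This assertion is false without a condition linking the weights to $\alpha_n$; see Remark 3.1. For a related scheme with countably many mappings, Sulaver [8] removed the variation conditions, assuming that each weight stays away from $0$ and $1$. That paper also shows by a scalar example that a vanishing weight can produce a wrong limit.

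For two mappings, Cianciaruso, Marino, Muglia and Yao [9] showed how the limit of a two-step scheme depends on the limiting quotient of its two parameters, under conditions on their increments. Sufficient conditions for stochastic iterations of Halpern type are given in [10–13]. As far as we know, those four papers do not treat $W$-mappings.

In this paper we determine when (1.3) converges and what its limit is. Put
$$\tau_n=\sum_{j<n}\alpha_j,\qquad I(n,t)=\{j\ge n:\tau_j<\tau_n+t\}.$$
A nonnegative sequence $\{a_n\}$ has *density* $c\in[0,\infty]$ if
$$\lim_{n\to\infty}\sum_{j\in I(n,t)}a_j=ct\quad\text{for every }t>0.$$
This holds if $a_n/\alpha_n\to c$, but it is much weaker. The relevant sequences are
$$\pi_{n,i}=\lambda_{n,i}\lambda_{n,i+1}\cdots\lambda_{n,N}\quad(1\le i\le N),\qquad\pi_{n,0}=0,\qquad\pi_{n,N+1}=1.$$

Under (C1) and (C2), and with no variation condition, we prove the following.

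1. For vanishing weights, (1.3) converges for all consistent data exactly when every $\{\pi_{n,i}\}$ has a density. Mappings of infinite density act as constraints, at most one mapping acts as a penalty, and the others do not affect the limit (Theorems 3.1 and 3.2).
2. For errors with prescribed bounded conditional $p$th moments, $p>1$, we find conditions under which the noisy and exact iterates are asymptotically equal, in mean or almost surely. For $\dim H\ge2$ they are necessary if this is to hold for all data and errors (Theorem 3.3).
3. Suitable vanishing weights give almost sure convergence to the solution of (1.4) when the $T_i$ have a constant noise level and the other mappings are exact (Corollary 3.2).

Some of the tools come from earlier work. The time scale $\tau_n$ is standard in stochastic approximation [16]. The descent estimate for $W_n$ at a common fixed point is in [8]. Comparing weak limits taken at different times is familiar from the theory of unrestricted products [14, 15]. Condition (N3) below has the form of Prokhorov's criterion for the strong law of large numbers [17].

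## 2 Preliminaries

Put $\eta=\bar\gamma-\gamma\alpha\in(0,1)$. Since $A$ is self-adjoint, $\|I-\alpha_nA\|\le1-\alpha_n\bar\gamma$. If $u_l\rightharpoonup w$, then
$$\|u_l-u\|^2-\|u_l-w\|^2\to\|w-u\|^2,\quad\forall u\in H.\tag{2.1}$$

Let $n_l\le m_l$ and $n_l\to\infty$. Comparing $[n_l,m_l)$ with the sets $I(n_l,t)$ gives two facts about densities.

- (D1) If $\{a_n\}$ has density $c<\infty$ and $\tau_{m_l}-\tau_{n_l}\to t\in[0,\infty)$, then $\sum_{n_l\le j<m_l}a_j\to ct$.
- (D2) If $\{a_n\}$ has density $\infty$ and these sums are bounded, then $\tau_{m_l}-\tau_{n_l}\to0$.

We partition $\mathbb N$ into the blocks $J_1=I(1,1)$ and $J_{l+1}=I(1+\max J_l,1)$.

**Lemma 2.1** ([1, 2]; see [7, Lemma 2.1]). *For $r>0$ and $x\in H$ there is exactly one point $z=T_r^{(\Theta,\varphi)}x\in C$ such that*
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
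*The mapping $T_r^{(\Theta,\varphi)}$ is firmly nonexpansive. If $\varphi=0$, it is denoted by $T_r^\Theta$, and neither (A1) nor (A2) is needed [18].*

**Lemma 2.2** ([19]). *Let $T$ be a nonexpansive mapping from a closed convex subset of $H$ into $H$. Then $\operatorname{Fix}(T)$ is closed and convex. If $u_l\rightharpoonup w$ and $u_l-Tu_l\to0$, then $Tw=w$.*

**Lemma 2.3.** *The mappings $R_{\delta_n}$ and $\Gamma$ are nonexpansive, with fixed point sets $\mathrm{GMEP}$ and $\Omega$. Put $d_{n,N+1}=\|x_n-z_n\|+\|z_n-y_n\|$.*

*(i) There is $\kappa>0$ such that, for all large $n$,*
$$\|y_n-u\|^2\le\|x_n-u\|^2-\kappa d_{n,N+1}^2,\quad\forall u\in\mathrm{GMEP}\cap\Omega.$$

*(ii) If $x_{n_l}\rightharpoonup w$ and $d_{n_l,N+1}\to0$, then $w\in\mathrm{GMEP}\cap\Omega$.*

*Proof.* The fixed point sets are read off from (1.1), (1.2) and Lemma 2.1. Consider the inequality
$$\|Px-Py\|^2\le\|x-y\|^2-\kappa_0\|(x-Px)-(y-Py)\|^2.$$
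Resolvents satisfy it with $\kappa_0=1$. If $B$ is $\beta$-inverse strongly monotone and $0<\mu\le2\beta$, then $I-\mu B$ satisfies it with $\kappa_0=2\beta/\mu-1$. By the Cauchy–Schwarz inequality, a composition of at most four mappings with constant $\kappa_0$ has constant $\kappa_0/4$. This gives nonexpansiveness and, by (C2), assertion (i).

For (ii), let $\delta=\inf_n\delta_n>0$, $h=x_n-R_{\delta_n}x_n$ and $h'=x_n-R_\delta x_n$. Adding the two resolvent inequalities and using (H2) gives $\langle h-h',h'/\delta-h/\delta_n\rangle\ge0$. Hence
$$(\|h'\|-\|h\|)(\|h'\|/\delta-\|h\|/\delta_n)\le0,$$
so $\|h'\|\le\|h\|$. Now apply Lemma 2.2 to $R_\delta$ along $\{x_{n_l}\}$ and to $\Gamma$ along $\{z_{n_l}\}$. ∎

**Lemma 2.4.** *Let $a_n\ge0$ and $a_{n+1}\le(1-\eta\alpha_n)a_n+e_n$ for large $n$. Put*
$$L=\limsup_{n\to\infty}\max_{m\in I(n,1)}\sum_{j=n}^me_j.$$
*If $L<\infty$, then $\{a_n\}$ is bounded. If $L\le0$, then $a_n\to0$.*

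*Proof.* Fix $L'>\max\{L,0\}$, a large $n$, and $m\in I(n,1)$. The numbers $\theta_j=\prod_{i=j+1}^m(1-\eta\alpha_i)$ are nonnegative and nondecreasing in $j$, and $\theta_m=1$. So $\sum_{j=n}^m\theta_je_j$ is a convex combination of the sums $e_j+\dots+e_m$. Each of these is at most $L'$, because $m\in I(j,1)$. Therefore
$$a_{m+1}\le e^{-\eta(\tau_{m+1}-\tau_n)}a_n+L'.$$
Applying this on the successive blocks $J_l$ gives $\limsup_na_n\le L'\bigl(1+(1-e^{-\eta})^{-1}\bigr)$. ∎

**Lemma 2.5.** *Let $\{Y_n\}$ be real martingale differences. Suppose that the conditional $p$th absolute moment of $Y_n$, given the past, is at most $b_n^p$, where the $b_n$ are constants.*

*(i) ([20, Theorem 2.17]) If $1<p\le2$ and $\sum_nb_n^p<\infty$, then $\sum_nY_n$ converges almost surely.*

*(ii) (Fuk–Nagaev inequality [21, 22]) If $p>2$, there is a constant $K_p$ such that, for all $\varepsilon>0$ and $m\ge1$,*
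$$\mathbb P\Bigl(\max_{j\le m}|Y_1+\dots+Y_j|\ge\varepsilon\Bigr)\le\frac{K_p}{\varepsilon^p}\sum_{j\le m}b_j^p+2\exp\Bigl(-\frac{\varepsilon^2}{K_p\sum_{j\le m}b_j^2}\Bigr).$$

We use the convention $\exp(-\varepsilon/0)=0$.

## 3 Main results

Put $T_0=I$ and
$$\mathfrak F_k=\mathrm{GMEP}\cap\Omega\cap\bigcap_{k<i\le N}\operatorname{Fix}(T_i),\qquad0\le k\le N.$$
Thus $\mathfrak F_0=\mathfrak F$.

**Theorem 3.1.** *Let (C1) and (C2) hold, and let $k\in\{0,\dots,N\}$. Suppose that*

1. *$\{\pi_{n,k}\}$ has density $c<\infty$ and $\{\pi_{n,k+1}\}$ has density $\infty$;*
2. *$\lambda_{n,i}\to0$ for $1\le i\le k$, and $\limsup_n\lambda_{n,i}<1$ for $k<i\le N$;*
3. *$\mathfrak F_k\ne\emptyset$.*

*Then the sequence (1.3) converges strongly to the unique $x^*\in\mathfrak F_k$ such that*
$$\langle(A-\gamma f)x^*+c(x^*-T_kx^*),\,x-x^*\rangle\ge0,\quad\forall x\in\mathfrak F_k.\tag{3.1}$$
*The pair $(x^*,T^{G_2}_{\mu_2}(x^*-\mu_2B_2x^*))$ solves (1.2).*

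*Proof.* The operator in (3.1) is Lipschitz and $\eta$-strongly monotone, and $\mathfrak F_k$ is closed and convex. Hence $x^*$ exists and is unique. The last assertion follows from $x^*\in\Omega$.

Put $v_{n,i}=U_{n,i}y_n$, and put $d_{n,i}=\|T_iv_{n,i-1}-y_n\|$ for $1\le i\le N$. Set $\lambda_{n,0}=d_{n,0}=0$; terms with the factor $\pi_{n,0}$ are absent. Then
$$\|v_{n,i}-y_n\|=\lambda_{n,i}d_{n,i},\qquad\|T_iy_n-y_n\|\le d_{n,i}+\lambda_{n,i-1}d_{n,i-1}.\tag{3.2}$$
The letters $M$ and $M_u$ denote constants independent of $n$.

*Step 1. The sequence $\{x_n\}$ is bounded.*

We have $\|U_{n,k}x^*-x^*\|\le M\lambda_{n,k}$. For $i>k$ we have $\|U_{n,i}x^*-x^*\|\le\lambda_{n,i}\|U_{n,i-1}x^*-x^*\|$. Hence
$$\|W_nx-x^*\|\le\|x-x^*\|+M\pi_{n,k},\quad\forall x\in H.\tag{3.3}$$
It follows that
$$\|x_{n+1}-x^*\|\le(1-\eta\alpha_n)\|x_n-x^*\|+M(\alpha_n+\pi_{n,k}),$$
and Lemma 2.4 applies. Consequently $y_n$, $v_{n,i}$ and $d_{n,i}$ are bounded, and $\|x_{n+1}-W_ny_n\|\le M\alpha_n$.

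*Step 2. A descent estimate for each set $\mathfrak F_j$, $k\le j\le N$.*

Let $u\in\mathfrak F_j$ and $\Delta_i=\|v_{n,i}-u\|^2-\|y_n-u\|^2$. For $i>j$, the identity for the squared norm of a convex combination gives
$$\Delta_i\le\lambda_{n,i}\Delta_{i-1}-\lambda_{n,i}(1-\lambda_{n,i})d_{n,i}^2.$$
Iterate this, expand $\Delta_j$, and use Lemma 2.3(i) and hypothesis 2. We obtain $\kappa>0$ and $n_0$, independent of $u$, such that for $n\ge n_0$
$$\begin{aligned}\|W_ny_n-u\|^2\le{}&\|x_n-u\|^2-\kappa\sum_{i=j+1}^{N+1}\pi_{n,i}d_{n,i}^2\\&-2\pi_{n,j}\langle y_n-T_jv_{n,j-1},y_n-u\rangle+\pi_{n,j}\lambda_{n,j}d_{n,j}^2.\end{aligned}\tag{3.4}$$
In particular,
$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2+M_u(\alpha_n+\pi_{n,j}d_{n,j}),\quad u\in\mathfrak F_j.\tag{3.5}$$

Put $D_n=\sum_{i=1}^{N+1}\pi_{n,i}d_{n,i}^2$. Since $\pi_{n,i}\le\pi_{n,k}$ for $i\le k$, the case $j=k$ of (3.4) also gives
$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-\kappa D_n+M_u(\alpha_n+\pi_{n,k}),\quad u\in\mathfrak F_k.\tag{3.6}$$

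*Step 3. Selection of good times.*

Let $n_l\to\infty$. Call a sequence of indices $\{a_l\}$ an *$s$-sequence* if $\tau_{a_l}-\tau_{n_l}\to s$. Let $H_0$ be the closed linear span of $x^*$ and all the $x_n$.

We claim that, after passing to a subsequence of $\{n_l\}$, there is a countable set $E$ with the following property. For $s\in(0,1)\setminus E$ and any $s$-sequences $\{a_l\}$ and $\{b_l\}$,
$$\|x_{a_l}-u\|^2-\|x_{b_l}-u\|^2\to0,\quad\forall u\in H_0\cap\mathfrak F_k,\tag{3.7}$$
$$\sum_{a_l\le n<b_l}D_n\to0.\tag{3.8}$$

For $s\ge0$, let $a_l(s)$ be the index $j$ with $\tau_j\le\tau_{n_l}+s<\tau_{j+1}$. For $u\in\mathfrak F_k$, (3.6) shows that
$$Q_n(u)=\|x_n-u\|^2-M_u\sum_{j<n}(\alpha_j+\pi_{j,k})$$
is nonincreasing for $n\ge n_0$. Thus, for large $l$, the functions $s\mapsto Q_{a_l(s)}(u)-Q_{n_l}(u)$ are nonincreasing and uniformly bounded on $[0,1]$.

By Helly's theorem and a diagonal argument, we may assume that they converge pointwise for every $u$ in a countable dense subset of $H_0\cap\mathfrak F_k$. Let $E$ consist of all discontinuities of the limit functions.

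Let $s\in(0,1)\setminus E$. For each small $\varepsilon>0$, an $s$-sequence eventually lies between $a_l(s-\varepsilon)$ and $a_l(s+\varepsilon)$. Hence $Q_{a_l}(u)-Q_{b_l}(u)\to0$. By (D1), the sum of $\alpha_j+\pi_{j,k}$ between $a_l$ and $b_l$ tends to zero. This proves (3.7) on the dense subset, and boundedness of $\{x_n\}$ extends it to $H_0\cap\mathfrak F_k$. Summing (3.6) with $u=x^*$ now gives (3.8).

Both conclusions persist along further subsequences.

*Step 4. Let $s\in(0,1)\setminus E$. If $\{a_l\}$ and $\{b_l\}$ are $s$-sequences with $x_{a_l}\rightharpoonup w$ and $x_{b_l}\rightharpoonup w'$, then $w=w'\in\mathfrak F_k$.*

Passing to subsequences, we construct $s$-sequences $\{a_l^j\}$ for $j=N,N-1,\dots,k$ such that
$$x_{a_l^j}\rightharpoonup w_j\in\mathfrak F_j,\qquad\|x_{a_l^j}-w_j\|\to\rho_j,\qquad\rho_k\le\dots\le\rho_N.$$

Applied to $\{a_l\}$ and $\{a_l+1\}$, (3.8) gives
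$$d_{a_l,N+1}\to0.\tag{3.9}$$
So $w\in\mathfrak F_N$ by Lemma 2.3(ii), and we take $a_l^N=a_l$ and $w_N=w$.

Suppose that $\{a_l^j\}$ has been constructed and $j>k$. Let $K_l$ be the shortest interval of indices that starts at $a_l^j$ and satisfies $\sum_{n\in K_l}\pi_{n,j}\ge1$. This sum is at most $2$. Since $\pi_{n,j}\ge\pi_{n,k+1}$, the sequence $\{\pi_{n,j}\}$ has density $\infty$. By (D2) and (3.8),
$$\sum_{n\in K_l}\alpha_n\to0,\qquad\varepsilon_l:=\sum_{n\in K_l}D_n\to0.$$

Because $\pi_{n,i}\ge\pi_{n,j}$ for $i\ge j$, we have
$$\pi_{n,j}\Bigl(\lambda_{n,j-1}d_{n,j-1}^2+\sum_{i=j}^{N+1}d_{n,i}^2\Bigr)\le D_n.$$
Hence the expression in parentheses is at most $\varepsilon_l$ at some index $n=a_l^{j-1}\in K_l$. Pass to a subsequence along which $w_{j-1}$ and $\rho_{j-1}$ exist. Then $w_{j-1}\in\mathfrak F_{j-1}$, by (3.2) and Lemmas 2.2 and 2.3.

The Cauchy–Schwarz inequality gives $\sum_{n\in K_l}\pi_{n,j}d_{n,j}\le\sqrt{2\varepsilon_l}$. Summing (3.5) with $u=w_j$, we obtain
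$$\|x_{a_l^{j-1}}-w_j\|^2\le\|x_{a_l^j}-w_j\|^2+o(1).$$
By (2.1), $\rho_{j-1}^2+\|w_{j-1}-w_j\|^2\le\rho_j^2$. This completes the construction.

Now $w_k\in H_0\cap\mathfrak F_k$. Apply (3.7) with $u=w_k$ to $\{a_l^N\}$ and $\{a_l^k\}$. Together with (2.1), it gives
$$\rho_N^2+\|w-w_k\|^2=\rho_k^2\le\rho_N^2.$$
Thus $w=w_k\in\mathfrak F_k$. In the same way $w'\in\mathfrak F_k$. Finally, subtract the two instances $u=w$ and $u=w'$ of (3.7). By (2.1), the result is $2\|w-w'\|^2=0$.

*Step 5. Put $g_n=\langle(A-\gamma f)x^*,x_{n+1}-x^*\rangle$ and $h_n=\langle x^*-T_kx^*,y_n-x^*\rangle$. Then*
$$\liminf_{n\to\infty}\min_{m\in I(n,1)}\sum_{j=n}^m(\alpha_jg_j+\pi_{j,k}h_j)\ge0.\tag{3.10}$$

Suppose not. Then there are $n_l\to\infty$ and $m_l\in I(n_l,1)$ for which these sums stay below a negative constant. We may assume that Step 3 applies and that $\tau_{m_l+1}-\tau_{n_l}\to t\in[0,1]$.

If $c>0$, let $b_l(s)$ be the index $j$ with
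$$\sum_{n_l\le i<j}\pi_{i,k}\le cs<\sum_{n_l\le i\le j}\pi_{i,k}.$$
If $c=0$, let $b_l(s)=a_l(s)$. By the definition of density, $\{b_l(s)\}$ is an $s$-sequence for $s>0$, and so is $\{a_l(s)+1\}$. Since $g_n$ and $h_n$ are bounded, (D1) yields
$$\sum_{j=n_l}^{m_l}(\alpha_jg_j+\pi_{j,k}h_j)=\int_0^t\bigl(g_{a_l(s)}+c\,h_{b_l(s)}\bigr)\,ds+o(1).$$

Fix $s\in(0,1)\setminus E$. By Step 4 and (3.9), every subsequence has a further subsequence along which $x_{a_l(s)+1}$ and $y_{b_l(s)}$ converge weakly to the same point $w\in\mathfrak F_k$. Along it, the integrand tends to
$$\langle(A-\gamma f)x^*+c(x^*-T_kx^*),\,w-x^*\rangle\ge0.$$
So the lower limit of the integrand is nonnegative almost everywhere. Fatou's lemma gives a contradiction.

*Step 6. $x_n\to x^*$.*

Use (3.4) with $j=k$ and $u=x^*$. By (3.2) and the monotonicity of $I-T_k$,
$$\|W_ny_n-x^*\|^2\le\|x_n-x^*\|^2-2\pi_{n,k}h_n+M\pi_{n,k}(\lambda_{n,k}+\lambda_{n,k-1}).$$
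Write $x_{n+1}-x^*=q_n-\alpha_n(A-\gamma f)x^*$, where
$$q_n=\alpha_n\gamma\bigl(f(W_nx_n)-f(x^*)\bigr)+(I-\alpha_nA)(W_ny_n-x^*).$$
Then $\|x_{n+1}-x^*\|^2\le\|q_n\|^2-2\alpha_ng_n$. By convexity,
$$\|q_n\|^2\le\alpha_n\gamma\alpha\|W_nx_n-x^*\|^2+(1-\alpha_n\bar\gamma)\|W_ny_n-x^*\|^2.$$
Combining these estimates with (3.3), we get
$$\begin{aligned}\|x_{n+1}-x^*\|^2\le{}&(1-\eta\alpha_n)\|x_n-x^*\|^2-2(\alpha_ng_n+\pi_{n,k}h_n)\\&+M\pi_{n,k}(\alpha_n+\lambda_{n,k}+\lambda_{n,k-1}).\end{aligned}$$
The last term has density zero. The conclusion follows from (3.10) and Lemma 2.4. ∎

The next theorem shows that the density hypotheses are necessary.

**Theorem 3.2.** *Let (C1) and (C2) hold.*

*(i) Suppose that $\lambda_{n,i}\to0$ for all $i$. Then (1.3) converges strongly for all consistent data if and only if each of $\{\pi_{n,1}\},\dots,\{\pi_{n,N}\}$ has a density in $[0,\infty]$. The limit is then given by (3.1), where $k\in\{0,\dots,N\}$ is the largest index of finite density.*

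*(ii) Suppose that $\limsup_n\lambda_{n,i}<1$ for all $i$. Then (1.3) converges strongly to the solution of (1.4) for all consistent data if and only if $\{\pi_{n,1}\}$ has density $\infty$.*

*Proof.* The sequence $\{\pi_{n,0}\}$ has density $0$, and $\{\pi_{n,N+1}\}$ has density $\infty$ by (C1). So both sufficiency statements follow from Theorem 3.1.

For necessity, take
$$C=H,\quad\Theta=G_1=G_2=0,\quad\varphi=0,\quad F=B_1=B_2=0,\quad A=I,\quad\gamma=1,\quad x_1=0.\tag{3.11}$$
Fix $i$ and a unit vector $\mathbf e$. Let $f\equiv\mathbf e$, $T_i=0$, and $T_j=I$ for $j\ne i$. Then $\mathfrak F=\{0\}$ and $W_n=(1-\pi_{n,i})I$. Hence $x_n=a_n\mathbf e$, where $a_n\in[0,1]$ and
$$a_{n+1}-a_n=\alpha_n(1-a_n)-(1-\alpha_n)\pi_{n,i}a_n.$$
If $a_n\to L$, summing over $I(n,t)$ gives
$$\sum_{j\in I(n,t)}(1-\alpha_j)a_j\pi_{j,i}\to(1-L)t.$$
So $\{\pi_{n,i}\}$ has density $(1-L)/L$, read as $\infty$ when $L=0$. This proves (i). Taking $i=1$ and $L=0$ proves (ii). ∎

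We now allow errors. Fix $p>1$ and bounded nonnegative sequences $\{\sigma_{n,i}\}$, $0\le i\le N$. Run (1.3) from the same $x_1$, but add an $H$-valued random error to every evaluation of $F$, $B_1$, $B_2$ and $T_i$. This includes the evaluations in both occurrences of $W_n$. Call the resulting sequence $\{X_n\}$.

The errors are *admissible* if each error $\xi$ made in step $n$ is Bochner integrable and satisfies
$$\mathbb E(\xi\mid\text{all earlier errors})=0,\qquad\mathbb E(\|\xi\|^p\mid\text{all earlier errors})\le\sigma_{n,i}^p.$$
Here $i$ is the index of the evaluated mapping $T_i$, and $i=0$ for $F$, $B_1$ and $B_2$.

Put $r=\min\{p,2\}$ and
$$\omega_n=\sigma_{n,0}^r+\sum_{i=1}^N\pi_{n,i+1}(\lambda_{n,i}\sigma_{n,i})^r,\qquad\nu_n=\sigma_{n,0}+\sum_{i=1}^N\pi_{n,i}\sigma_{n,i}.$$
Consider the conditions:

- (N1) $\{\omega_n\}$ has density $0$;
- (N2) $\sum_n\nu_n^p<\infty$;
- (N3) $\sum_l\exp\bigl(-\varepsilon/\sum_{n\in J_l}\nu_n^2\bigr)<\infty$ for every $\varepsilon>0$.

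**Theorem 3.3.** *Let (C1) and (C2) hold, and let the weights $\lambda_{n,i}\in(0,1]$ be arbitrary.*

*(i) Under (N1), $\mathbb E\|X_n-x_n\|\to0$ for all data and all admissible errors.*

*(ii) Under (N1)–(N3), $\|X_n-x_n\|\to0$ almost surely for all data and all admissible errors.*

*(iii) Let $\dim H\ge2$. If $\|X_n-x_n\|\to0$ in probability for all consistent data and all admissible errors, then (N1) holds. If the convergence is always almost sure, then (N2) and (N3) hold as well.*

*Proof.* Let $\mathbb E_n$ denote conditional expectation given the errors made before step $n$. The letter $K$ denotes deterministic constants independent of $n$.

*Step 1. Proof of (i).*

Let $\Phi(x)=\phi(\|x\|)$, where $\phi(t)=\sqrt{1+t^2}-1$. The function $\phi$ is convex and increasing on $[0,\infty)$, and $\phi(0)=0$. The gradient of $\Phi$ is $1$-Lipschitz and has norm at most $1$. Therefore
$$\Phi(x+h)-\Phi(x)-\langle\nabla\Phi(x),h\rangle\le\min\{2\|h\|,\tfrac12\|h\|^2\}\le2\|h\|^r.\tag{3.12}$$

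Let $\tilde y_n$ and $\tilde v_{n,i}$ be the noisy versions of $y_n$ and $v_{n,i}$, and put $\Phi_n=\Phi(X_n-x_n)$. The resolvents and the mappings $I-\delta_nF$ and $I-\mu_iB_i$ are nonexpansive. Applying (3.12) to the three errors in turn gives
$$\mathbb E_n\Phi(\tilde y_n-y_n)\le\Phi_n+K\sigma_{n,0}^r.$$
Similarly, by (3.12) and convexity,
$$\begin{aligned}\mathbb E_n\Phi(\tilde v_{n,i}-v_{n,i})\le{}&(1-\lambda_{n,i})\mathbb E_n\Phi(\tilde y_n-y_n)\\&+\lambda_{n,i}\mathbb E_n\Phi(\tilde v_{n,i-1}-v_{n,i-1})+2(\lambda_{n,i}\sigma_{n,i})^r.\end{aligned}$$
Hence $\mathbb E_n\Phi(\tilde v_{n,N}-W_ny_n)\le\Phi_n+K\omega_n$. The same bound holds for the difference between the noisy value of $W_nX_n$ and $W_nx_n$.

Since $\phi(at+bt')\le a\phi(t)+b\phi(t')$ whenever $a,b\ge0$ and $a+b\le1$, we conclude that
$$\mathbb E_n\Phi_{n+1}\le(1-\eta\alpha_n)\Phi_n+K\omega_n.\tag{3.13}$$
Lemma 2.4 gives $\mathbb E\Phi_n\to0$, and Jensen's inequality gives $\mathbb E\|X_n-x_n\|\to0$.

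*Step 2. Proof of (ii).*

Let $X'_{n+1}$ be the result of one exact step from $X_n$. By nonexpansiveness, an error $\xi$ in $T_i$ contributes at most $\pi_{n,i}\|\xi\|$ to $\|X_{n+1}-X'_{n+1}\|$. An error $\xi$ in $F$, $B_1$ or $B_2$ contributes at most $K\|\xi\|$. Thus $\mathbb E_n\|X_{n+1}-X'_{n+1}\|^p\le K\nu_n^p$.

Since $\Phi$ is $1$-Lipschitz, the martingale differences $Y_n=\Phi_{n+1}-\mathbb E_n\Phi_{n+1}$ satisfy $\mathbb E_n|Y_n|^p\le K\nu_n^p$. It follows that
$$\max_{m\in J_l}\Bigl|\sum_{j\in J_l,\ j\le m}Y_j\Bigr|\to0\quad\text{almost surely}.$$
For $p\le2$ this comes from (N2) and Lemma 2.5(i). For $p>2$ it comes from (N2), (N3), Lemma 2.5(ii) and the Borel–Cantelli lemma.

Each set $I(n,1)$ meets at most two blocks. By (3.13),
$$\Phi_{n+1}\le(1-\eta\alpha_n)\Phi_n+K\omega_n+Y_n.$$
So Lemma 2.4 applies to almost every path.

*Step 3. Test problems for (iii).*

Dividing all $\sigma_{n,i}$ by a large constant, we may assume that $\sigma_{n,i}\le1$. Use the data (3.11) with $f=0$ and $T_i0=0$. These data are consistent, and $x_n=0$ for all $n$.

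The errors will be independent and symmetric. The only nonzero ones will be an error $\xi_{n,0}$ in $B_1$, and errors $\xi_{n,i}$ in $T_i$ during the computation of $W_ny_n$. If all $T_i=I$, then
$$X_{n+1}=(1-\alpha_n)(X_n+Z_n),\qquad Z_n=\sum_{i=1}^N\pi_{n,i}\xi_{n,i}-\mu_1\xi_{n,0}.$$
With $m=\max I(n,1)$ and $\theta_j=\prod_{h=j}^m(1-\alpha_h)$, this gives
$$S_n:=X_{m+1}-\theta_nX_n=\sum_{j=n}^m\theta_jZ_j.\tag{3.14}$$
For large $n$, all these $\theta_j$ lie in $[e^{-4},1]$. Fix orthonormal vectors $\mathbf e$ and $\mathbf e'$.

*Step 4. Necessity of (N1).*

Fix $i$. Put $\ell_n=\lambda_{n,i}\sigma_{n,i}$ if $i\ge1$, and $\ell_n=\sigma_{n,0}$ if $i=0$. Choose independent symmetric real variables $\chi_n$ as follows. If $p\ge2$, let $|\chi_n|=\ell_n$. If $p<2$, let $|\chi_n|=1$ with probability $\ell_n^p$, and $\chi_n=0$ otherwise. In both cases
$$|\chi_n|\le1,\qquad\mathbb E|\chi_n|^p=\ell_n^p,\qquad\mathbb E\chi_n^2=\ell_n^r.$$
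Take $\xi_{n,i}=\chi_n\mathbf e'/\lambda_{n,i}$ if $i\ge1$, or $\xi_{n,0}=\chi_n\mathbf e'$ if $i=0$. Let all other errors vanish.

If $i\in\{0,N\}$, let all $T_j=I$. By (3.14), $\sum_{j=n}^m\theta_j\chi_j\to0$ in probability. Since $0<\cos t\le1-t^2/4$ on $[-1,1]$,
$$\mathbb E\cos\Bigl(\sum_{j=n}^m\theta_j\chi_j\Bigr)=\prod_{j=n}^m\mathbb E\cos(\theta_j\chi_j)\le\exp\Bigl(-\tfrac14e^{-8}\sum_{j=n}^m\ell_j^r\Bigr).$$
The left side tends to $1$, so $\sum_{j=n}^m\ell_j^r\to0$.

If $1\le i<N$, let $T_{i+1}x=\|x\|\mathbf e$, and let all other $T_j=I$. Then $X_n=a_n\mathbf e$, where $a_n\ge0$ and
$$a_{n+1}=(1-\alpha_n)\Bigl(a_n+\pi_{n,i+1}\bigl(\sqrt{a_n^2+\chi_n^2}-a_n\bigr)\Bigr).$$
For large $n$ we have $a_j\le e^4a_{m+1}$ on $I(n,1)$. Also $\sqrt{a_j^2+\chi_j^2}-a_j\ge\chi_j^2/(2a_j+1)$. Hence
$$\Sigma_n:=\sum_{j=n}^m\pi_{j,i+1}\chi_j^2\le e^4a_{m+1}(2e^4a_{m+1}+1)\to0\quad\text{in probability}.$$
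The summands are independent and lie in $[0,1]$, so $\mathbb E\exp(-\Sigma_n)\le\exp(-\frac12\mathbb E\Sigma_n)$. Thus $\mathbb E\Sigma_n=\sum_{j=n}^m\pi_{j,i+1}\ell_j^r\to0$.

Adding over $i$ gives $\sum_{j\in I(n,1)}\omega_j\to0$. Every $I(n,t)$ is covered by $\lceil t\rceil$ consecutive sets of this form, so (N1) holds.

*Step 5. Necessity of (N2) and (N3).*

Let all $T_j=I$. Almost sure convergence of $X_n$ to zero forces $Z_n\to0$ and $S_n\to0$ almost surely.

Fix $i\ge1$. Let $\xi_{n,i}=\pm\mathbf e/\pi_{n,i}$ with total probability $(\pi_{n,i}\sigma_{n,i})^p$, and $\xi_{n,i}=0$ otherwise. Let the other errors vanish. The second Borel–Cantelli lemma gives $\sum_n(\pi_{n,i}\sigma_{n,i})^p<\infty$. For $i=0$, use $\xi_{n,0}=\pm\mathbf e$ with total probability $\sigma_{n,0}^p$. This proves (N2).

Finally, let all $\xi_{n,i}$ be independent centered Gaussian multiples of $\mathbf e$, with $\mathbb E\|\xi_{n,i}\|^p=\sigma_{n,i}^p$. The variables $\langle S_{\min J_l},\mathbf e\rangle$ are then independent and Gaussian. For large $l$, their variances are at least $K^{-1}\sum_{n\in J_l}\nu_n^2$. A standard Gaussian variable $g$ satisfies $\mathbb P(|g|>t)\ge K^{-1}e^{-t^2}$ for $t\ge0$. The second Borel–Cantelli lemma now gives (N3). ∎

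Theorems 3.1 and 3.3 together give convergence of $\{X_n\}$ to the solution of (3.1). For the original problem (1.4), we obtain the following characterization.

**Corollary 3.1.** *Let (C1) and (C2) hold, let $\dim H\ge2$, and let $\limsup_n\lambda_{n,i}<1$ for all $i$. Then $\{X_n\}$ converges in mean to the solution of (1.4), for all consistent data and all admissible errors, if and only if $\{\pi_{n,1}\}$ has density $\infty$ and (N1) holds. For almost sure strong convergence, the necessary and sufficient conditions are these two together with (N2) and (N3).*

*Proof.* Zero errors are admissible, so the assertion follows from Theorems 3.2(ii) and 3.3. ∎

**Corollary 3.2.** *Let (C2) hold and $\dim H\ge2$. Let $\alpha_n=(n+1)^{-a}$ and $\lambda_{n,i}=(n+1)^{-a_i}$, where $0<a\le1$ and $a_i>0$. Let $\sigma_{n,0}=0$, and $\sigma_{n,i}=\sigma>0$ for $i\ge1$. Then $\{X_n\}$ converges strongly to the solution of (1.4) almost surely, for all consistent data and all admissible errors, if and only if*
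$$a_1+\dots+a_N<a<\min_{1\le i\le N}(ra_i+a_{i+1}+\dots+a_N)\qquad\text{and}\qquad pa_N>1.$$

*Proof.* The three inequalities say, respectively, that $\{\pi_{n,1}\}$ has density $\infty$, that (N1) holds, and that (N2) holds. The second implies $2a_N>a$. Since $\min J_l\ge l$, we get $\sum_{n\in J_l}\nu_n^2\le Kl^{a-2a_N}$, and (N3) follows. ∎

For $p\ge2$, one may take $a=1$ and $a_i=2^{i-1}b$ with $2^{-N}<b<(2^N-1)^{-1}$. When $N\ge2$, equal exponents $a_1=\dots=a_N$ never satisfy the inequalities. Step 4 above shows the obstruction: an outer nonexpansive mapping can turn centered noise from an inner one into a systematic drift.

**Remark 3.1.** Take $\alpha_n=1/(n+1)$, $\lambda_{n,i}=\alpha_n^{1/N}$ and $\delta_n=\zeta$. These parameters satisfy all hypotheses of Theorem 1.1. For the data in the proof of Theorem 3.2 with $i=1$, we have $\mathfrak F=\{0\}$. Theorem 3.1 applies with $k=1$ and $c=1$, and gives $x_n\to\mathbf e/2\notin\mathfrak F$. Thus Theorem 1.1 fails as stated. Theorem 3.2(ii) supplies exactly the missing condition, and shows that the three variation conditions can be dropped.

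**Remark 3.2.** Infinite density does not require $\pi_{n,1}$ to dominate $\alpha_n$. Let $\alpha_n=1/(n+1)$. Let $\lambda_{n,i}=1/\log(n+2)$ when $n$ is a perfect square, and $\lambda_{n,i}=2^{-n}$ otherwise. Then $\pi_{n,1}/\alpha_n\to0$ outside the squares, and the sum of $\alpha_n$ over the squares is finite. However, for fixed $t$ the number of squares in $I(n,t)$ is of order $\sqrt n$. Hence $\{\pi_{n,1}\}$ has density $\infty$, and under (C2) the scheme converges to the solution of (1.4) for all consistent data.

## References

1. Peng, J-W, Yao, J-C: A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems. Taiwan. J. Math. 12, 1401–1432 (2008)
2. Ceng, L-C, Yao, J-C: A hybrid iterative scheme for mixed equilibrium problems and fixed point problems. J. Comput. Appl. Math. 214, 186–201 (2008)
3. Takahashi, S, Takahashi, W: Strong convergence theorem for a generalized equilibrium problem and a nonexpansive mapping in a Hilbert space. Nonlinear Anal. 69, 1025–1033 (2008)
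4. Ceng, L-C, Wang, C-Y, Yao, J-C: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. 67, 375–390 (2008)
5. Atsushiba, S, Takahashi, W: Strong convergence theorems for a finite family of nonexpansive mappings and applications. Indian J. Math. 41, 435–453 (1999)
6. Marino, G, Xu, H-K: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. 318, 43–52 (2006)
7. Jeong, JU: Strong convergence theorems for a generalized mixed equilibrium problem and variational inequality problems. Fixed Point Theory Appl. 2013, 65 (2013)
8. Sulaver, E: Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. arXiv:2612.42517
9. Cianciaruso, F, Marino, G, Muglia, L, Yao, Y: On a two-step algorithm for hierarchical fixed point problems and variational inequalities. J. Inequal. Appl. 2009, Article ID 208692 (2009)
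10. Bravo, M, Contreras, JP: Stochastic Halpern iteration in normed spaces and applications to reinforcement learning. arXiv:2403.12338
11. Pischke, N, Powell, T: Asymptotic regularity of a generalised stochastic Halpern scheme. arXiv:2411.04845
12. Colao, V, Foglia, KR: On the convergence of HalpernSGD. arXiv:2601.18906
13. Iiduka, H: Mini-batch stochastic Halpern algorithm for nonexpansive fixed point problems. arXiv:2604.21443
14. Amemiya, I, Ando, T: Convergence of random products of contractions in Hilbert space. Acta Sci. Math. (Szeged) 26, 239–244 (1965)
15. Dye, JM, Reich, S: Unrestricted iterations of nonexpansive mappings in Hilbert space. Nonlinear Anal. 18, 199–207 (1992)
16. Kushner, HJ, Clark, DS: Stochastic Approximation Methods for Constrained and Unconstrained Systems. Springer, New York (1978)
17. Prokhorov, YV: On the strong law of large numbers. Izv. Akad. Nauk SSSR Ser. Mat. 14, 523–536 (1950)
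18. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. 6, 117–136 (2005)
19. Goebel, K, Kirk, WA: Topics in Metric Fixed Point Theory. Cambridge University Press, Cambridge (1990)
20. Hall, P, Heyde, CC: Martingale Limit Theory and Its Application. Academic Press, New York (1980)
21. Fuk, DH: Some probabilistic inequalities for martingales. Sib. Math. J. 14, 131–137 (1973)
22. Rio, E: About the constants in the Fuk–Nagaev inequalities. Electron. Commun. Probab. 22, no. 28 (2017)
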